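# Data-driven simulation of matrix-free model reduction with one sample per solve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several model reduction methods, balanced truncation among them, have been recast so that they use only transfer function samples. We show that, for guarantees valid over all realizations, this can be done for every method that reaches the state matrix through a bounded number of shifted solves and products. The cost is one sample per solve. For deterministic methods the simulation is exact on an enlarged realization. For randomized methods whose shifts stay away from a disc containing the poles, it is accurate to any tolerance, and the realization can be taken normal, with polynomially bounded order and scaling. We deduce lower bounds on the number of right half-plane solves needed to attain the balanced truncation error bound on a class of dissipative SISO systems. For large reduced orders, these show that Boyd/Clenshaw–Curtis nodes are asymptotically optimal among all such methods. The worst case over realizations is essential: for realizations that are already balanced, state access can give a nearly quadratic saving.

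**Keywords.** Balanced truncation, nonintrusive model reduction, transfer functions, shifted linear solves, query complexity.

## 1 Introduction

Model reduction replaces a large dynamical system by a small one with nearly the same input-output behavior. For stable linear systems, balanced truncation (BT) [14] sets the standard, because it preserves stability and has an a priori error bound [1].

At large scale, BT and its competitors reach the state matrix mainly through shifted linear solves, and the number of solves measures their cost. Examples are low-rank ADI [16], balanced POD [20] and IRKA [11]. These methods are *intrusive*: they see whole state vectors. They can therefore measure residuals, choose shifts from Ritz values, or probe with random right-hand sides. A *nonintrusive* method sees only values of the transfer function.

Gosea, Gugercin and Beattie [9] showed that BT with quadrature-based Gramians can be run on such values alone. Their method, QuadBT, has been followed by nonintrusive versions of other balancing methods [17, 18, 21, 22], each obtained by its own calculation. This leaves two questions. Which algorithms have a nonintrusive version? And could a well-designed intrusive algorithm reach the BT error bound with far fewer solves than a quadrature rule has nodes?

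In this paper we answer both questions in the worst case over realizations. The algorithms may be adaptive and may compute anything from the vectors they receive, but they may not read the entries of the state matrix.

1. Every deterministic algorithm, with arbitrary shifts, can be simulated exactly with one sample per solve. The simulated run is a true run on an enlarged realization of the same transfer function (Theorem 3.1).
2. For randomized algorithms whose shifts avoid a neighborhood of a disc containing the poles, the same holds up to arbitrarily small errors in probability and in the transfer function. The realization is then normal, with polynomially bounded order and scaling (Theorem 3.2).
3. Lower bounds for sampling therefore apply to intrusive algorithms. For a disc class of SISO systems and right half-plane shifts, we determine the number of solves needed for the BT bound. The answer is asymptotically exact for large reduced orders. For logarithmic orders and polynomially small tolerances it is sharp up to a logarithm (Theorem 4.1).

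The paper is organized as follows. In §2 we recall BT and define the two kinds of access. The simulation theorems are proved in §3, where they are also compared with earlier work. They are applied to the cost of balancing in §4. In §5 we treat symmetric state matrices and show that state access does help for balanced realizations. Conclusions are in §6, and two appendices with auxiliary proofs follow the bibliography.

## 2 Balanced Truncation and Two Kinds of Access

Consider the real system

$$\dot x=Ax+Bu,\qquad y=Cx,\qquad A\in\mathbb R^{n\times n},\ B\in\mathbb R^{n\times m},\ C\in\mathbb R^{p\times n},$$

with transfer function $H(s)=C(sI-A)^{-1}B$ and Markov parameters $M_j=CA^jB$. Methods for descriptor systems are covered by taking the mass matrix to be $I$. Matrix norms are spectral norms.

Let $H$ be stable, with Hankel singular values $\sigma_1\ge\sigma_2\ge\cdots$. BT produces a stable model $H_r$ of order at most $r$ with [1]

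$$\|H-H_r\|_\infty\le 2\sum_{k>r}\sigma_k. \tag{2.1}$$

If $\sigma_r=\sigma_{r+1}$, all states belonging to this value are discarded; a repeated value enters the error bound only once. We write $\|H\|_*=\sum_k\sigma_k$. The sum in (2.1) is the nuclear-norm distance from the Hankel operator to the operators of rank at most $r$, so it is 1-Lipschitz with respect to $\|\cdot\|_*$.

**Intrusive algorithms.** Such an algorithm receives $n$, $B$ and $C$, and makes $q\ge1$ *queries* of width $\ell$. A query specifies a shift $s$ and any $V\in\mathbb R^{n\times\ell}$, and asks for one of

$$(sI-A)^{-1}V,\qquad (sI-A^T)^{-1}V.$$

The shift $s=\infty$ stands for the product $AV$ or $A^TV$. Each query, and the final output, may be any Borel function of the earlier answers and of random coins. The *transcript* consists of $B$, $C$, the coins, the queries and the answers.

**Nonintrusive algorithms.** Such an algorithm receives $M_0$ and takes *samples* at adaptively chosen points. A sample at $s$ returns $H^{(j)}(s)$, where $j$ is the number of earlier samples at $s$ or $\bar s$. A sample at $\infty$ returns the next Markov parameter. As in [9], derivatives are needed only at repeated nodes. A query at an eigenvalue, or a sample at a pole, returns an error flag.

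If $\ell\ge2m$, each sample can be obtained from one query. We are interested in the converse. A *simulator* is a nonintrusive procedure that supplies $B$ and $C$, and then answers each query after taking one sample, at the shift of that query. An intrusive algorithm run against a simulator is a nonintrusive algorithm.

Let $\mathcal D$ be the multiset of unflagged sample points, with each nonreal point accompanied by its conjugate. Let $\mathcal R(\mathcal D)$ be the space of real rational functions whose poles on the Riemann sphere, counted with multiplicity, lie in $\mathcal D$. By partial fractions,

$$\text{the samples determine } Cf(A)B \text{ for every } f\in\mathcal R(\mathcal D). \tag{2.2}$$

## 3 A Data-Driven Framework for Arbitrary Algorithms

### 3.1 Exact simulation of deterministic algorithms

**Theorem 3.1.** *Let $a=\max(m,p)+q\ell$ and $n\ge n_0+2a(2q+1)$. There is a deterministic simulator with the following property. Let $H$ be real, strictly proper and of McMillan degree at most $n_0$. For every deterministic algorithm making $q$ queries of width $\ell$, the simulated transcript is exactly its transcript on some real realization of $H$ of order $n$. The eigenvalues of this realization are $-1$ and the poles of $H$.*

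*Proof.* Let $(A_0,B_0,C_0)$ be a minimal realization, padded to order $n-2a(2q+1)$ with decoupled states having eigenvalue $-1$. Let $J$ be a Jordan block of size $2q+1$ with eigenvalue $-1$ and cyclic vector $e$. Put

$$\hat A=\operatorname{diag}(A_0,\ I_a\otimes J,\ I_a\otimes J^T),\qquad t_j=e_j\otimes e .$$

We use right generators $v_j$ and left generators $w_i$. The initial ones are

$$v_j=(B_0e_j,\ t_j,\ 0)\quad(j\le m),\qquad w_i=(C_0^Te_i,\ 0,\ t_i)\quad(i\le p).$$

They are the columns of matrices $\hat B$ and $\hat C^T$ such that $(\hat A,\hat B,\hat C)$ realizes $H$. Later generators have the form $v_j=(0,t_j,*)$ or $w_i=(0,*,t_i)$, where the simulator chooses the starred block.

Split $\mathcal D$ into the shifts $\mathcal D_1$ used with $A$ and the shifts $\mathcal D_2$ used with $A^T$. Queries at $-1$ or at a pole of $H$ are answered by the flag and omitted from these lists. Define

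$$\mathcal V=\operatorname{span}\{f(\hat A)v_j: f\in\mathcal R(\mathcal D_1)\},\qquad \mathcal W=\operatorname{span}\{g(\hat A^T)w_i: g\in\mathcal R(\mathcal D_2)\}.$$

A nonzero $f$ here has at most $2q$ zeros, so $f(J)e\neq0$. Hence every element of $\mathcal V$ has a unique expression $\sum_jf_j(\hat A)v_j$, and $\mathcal V$ projects injectively to the second block. Likewise $\mathcal W$ projects injectively to the third block.

The simulator represents vectors by these expressions. It can compute $w^Tv$ for all $w\in\mathcal W$ and $v\in\mathcal V$. Indeed, the last two blocks are known, and the contribution of the first follows from (2.2), because $gf\in\mathcal R(\mathcal D)$.

The simulator maintains injective linear maps $\phi:\mathcal V\to\mathbb R^n$ and $\psi:\mathcal W\to\mathbb R^n$ with

$$\psi(w)^T\phi(v)=w^Tv. \tag{3.1}$$

Whenever $\mathcal V$ grows, $\phi$ can be extended one basis vector at a time. The solutions of (3.1) for the new image form an affine space of dimension $n-\dim\mathcal W\ge a(2q+1)$. This exceeds the dimension of the current range of $\phi$, so some solution preserves injectivity. The same applies to $\psi$. The simulator begins by announcing $B=\phi(\hat B)$ and $C^T=\psi(\hat C^T)$.

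Consider a query to $A$; queries to $A^T$ are treated symmetrically. Take the columns $x$ of $V$ in turn. If $x\notin\phi(\mathcal V)$, introduce a new generator $v_j=(0,t_j,*)$ with $w^Tv_j=\psi(w)^Tx$ for all $w\in\mathcal W$. This is possible because $\mathcal W$ projects injectively to the third block. Set $\phi(v_j)=x$ and extend $\phi$.

Next add the shift to $\mathcal D_1$, extend $\phi$ again, and return $\phi\big((sI-\hat A)^{-1}\phi^{-1}V\big)$. Here $\phi$ acts on real and imaginary parts separately. For $s=\infty$, use $\hat A$ in place of the resolvent.

At the end, let $\hat X,\hat Y$ be basis matrices of $\mathcal V,\mathcal W$, and let $X,Y$ be their images. All four have full column rank, and $Y^TX=\hat Y^T\hat X$. Append to $X$ and $\hat X$ columns that $Y^T$ and $\hat Y^T$ map to one and the same basis of a complement of $\operatorname{Ran}(Y^TX)$. Then complete them to bases of $\mathbb R^n$ with vectors from $\ker Y^T$ and $\ker\hat Y^T$, respectively.

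The resulting change of basis $T$ satisfies $T\hat X=X$ and $Y^TT=\hat Y^T$. Thus $T$ extends $\phi$ and $T^{-T}$ extends $\psi$, and every answer is correct for $(T\hat AT^{-1},T\hat B,\hat CT^{-1})$. ∎

In particular, a realization-independent quantity that can be computed deterministically with $q$ solves, at every order $n$, can be computed exactly from $M_0$ and $q$ samples, given a bound on the McMillan degree.

### 3.2 Randomized algorithms and normal realizations

The realization in Theorem 3.1 may be badly conditioned. It also depends on the run, so the theorem says nothing about algorithms that succeed only with high probability. Our main result removes both defects.

Fix a disc $\mathbb K=\{|s-\gamma|\le\rho\}$ with $\gamma$ real, and a number $\theta\in[\frac12,1)$. The admissible shifts are

$$\mathbb S=\{s:|s-\gamma|\ge\rho/\theta\}\cup\{\infty\}.$$

Let $\mathcal H$ be the class of $p\times m$ functions, analytic outside $\mathbb K$, with $H(\bar s)=\overline{H(s)}$ and $\|H(s)\|\le1/|s-\gamma|$. After scaling, every real system with poles in the interior of $\mathbb K$ belongs to $\mathcal H$. If $\mathbb K$ lies in the open left half-plane and $\theta$ is near 1, then $\mathbb S$ contains the closed right half-plane. Discrete-time systems correspond to $\gamma=0$ and $\rho<1$.

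**Theorem 3.2.** *Let $\delta,\eta\in(0,1)$ and $\Lambda=320\,q^2\ell(m+p)/\delta$. There are an order $n$, polynomially bounded in $q,\ell,m,p,1/\delta,1/(1-\theta)$ and $\log(1/\eta)$, and a randomized simulator with the following property. For every $H\in\mathcal H$ there is a random real system $\Sigma=(A,B,C)$ of order $n$ such that:*

1. *$A=\gamma I+\rho U$ with $U$ orthogonal, and $\|B\|\,\|C\|=\Lambda$;*
2. *its transfer function always satisfies $\|H_\Sigma(s)-H(s)\|\le\eta/|s-\gamma|$ on $\mathbb S$;*
3. *for every algorithm making $q$ queries of width $\ell$ with shifts in $\mathbb S$, the transcript on $\Sigma$ and the transcript simulated from samples of $H$ are within $\delta$ in total variation.*

*Proof.* We build a realization in which the inner products that samples do not determine carry almost no information about $H$. A random rotation then hides everything except inner products.

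*Step 1: what the samples determine.* Put $z=\rho/(s-\gamma)$ and

$$F(z)=(s-\gamma)H(s)=\sum_{k\ge0}F_kz^k,$$

with $F_k=0$ for $k<0$. The $F_k$ are real, and $\|F(z)\|\le1$ for $|z|<1$. For $A=\gamma I+\rho U$, a query amounts to asking for $U(I-zU)^{-1}V$ or $(U-zI)^{-1}V$, where $|z|\le\theta$.

After $t$ queries, list their nodes as $z_1,\dots,z_d$, with each nonreal node followed by its conjugate, so that $d\le2t$. Put $\omega_t(w)=\prod_j(1-z_jw)$ and

$$\mathcal L_t=\Big\{\varphi(w)=\frac{T(w)}{\omega_t(w)\,\omega_t(1/w)}\ :\ T(w)=\sum_{|k|\le d}T_kw^k,\ T_k\in\mathbb R\Big\}.$$

These spaces increase with $t$, are invariant under $w\mapsto1/w$, and have dimension at most $4q+1$. Let $\varphi_k$ be the Fourier coefficients of $\varphi$. Then

$$\sum_k\varphi_kF_k=\frac1{2\pi i}\oint_{|z|=\sqrt\theta}\frac{z^dT(1/z)\,F(z)}{z\,\omega_t(z)\prod_j(z-z_j)}\,dz. \tag{3.2}$$

By the residue theorem, $M_0$ and the first $t$ samples determine (3.2).

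We need two estimates that are uniform in the nodes. Let $\|T\|$ be the Euclidean norm of the coefficients of $T$. The sum $\sum_k\varphi_kT_k$ is the mean of $|T|^2/|\omega_t|^2$ on the unit circle, which is at least $16^{-q}\|T\|^2$. This gives the first inequality in

$$\Big(\sum_{|k|\le2q}\varphi_k^2\Big)^{1/2}\ge16^{-q}\|T\|,\qquad |\varphi_k|\le\frac{\sqrt{4q+1}}{\theta^{q}(1-\sqrt\theta)^{4q}}\,\theta^{|k|/2}\|T\|. \tag{3.3}$$

The second is Cauchy's estimate on the circles $|w|=\theta^{\pm1/2}$.

*Step 2: the realization.* Let $K=4K_0$, where $K_0\ge2q$ is fixed below. Define two $K$-periodic sequences by their values on $-2K_0\le k<2K_0$.

- Let $\tilde F_k=\min(1,2-k/K_0)F_k$. These are the coefficients of a de la Vallée Poussin mean of $F$, whose norm on the unit circle is at most 3.
- Let $\xi_k$ be independent $p\times m$ standard Gaussian matrices for $|k|\le2q$, and zero otherwise.

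Put $\eta_0=\eta(1-\theta)/4$ and $\tau=\eta_0\delta/(20q\sqrt{mp})$. By Markov's inequality, the event

$$\mathcal E=\Big\{\tau\sum_{|k|\le2q}\|\xi_k\|\le\eta_0\Big\}$$

has probability at least $1-\delta/4$. Set $J_k=\tilde F_k+\tau\xi_k$ on $\mathcal E$, and $J_k=\tilde F_k$ otherwise.

We have $\tilde F_k=F_k$ for $|k|\le K_0$, and $\|\tilde F_k-F_k\|\le2$ for all $k$. Hence, once $4\theta^{K_0}/(1-\theta)\le\eta/2$,

$$\sum_{k\in\mathbb Z}\theta^{|k|}\|J_k-F_k\|\le\eta. \tag{3.4}$$

Let $S$ be the cyclic shift on $\mathbb R^K$, and let $\Gamma=\Lambda^{-1}\sum_{k\bmod K}S^{-k}\otimes J_k$. Diagonalizing $S$ shows that $\|\Gamma\|\le4/\Lambda$.

The state space consists of $m+p+\nu$ copies of $\mathbb R^K$, where $\nu$ is fixed below. Let $U_0$ act as $S$ on each copy. With respect to the three groups of copies, define

$$\Pi_B=[\,I\ \ 0\ \ 0\,],\qquad \Pi_C=[\,\Gamma\ \ (I-\Gamma\Gamma^T)^{1/2}\ \ 0\,].$$

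Both have orthonormal rows and intertwine $U_0$ with $S\otimes I$. Let $e$ be a coordinate vector of $\mathbb R^K$, and put $B_0=\Pi_B^T(e\otimes I_m)$ and $C_0=(e^T\otimes I_p)\Pi_C$. Then, for all $k\in\mathbb Z$,

$$B_0^TU_0^kB_0=(e^TS^ke)I_m,\quad C_0U_0^kC_0^T=(e^TS^ke)I_p,\quad C_0U_0^kB_0=\Lambda^{-1}J_k. \tag{3.5}$$

Take an independent Haar-distributed orthogonal matrix $Q$, and set

$$U=QU_0Q^T,\qquad B=QB_0,\qquad C=\Lambda C_0Q^T.$$

Assertion 1 is immediate. Assertion 2 follows from (3.4), because $(s-\gamma)H_\Sigma(s)=\sum_{k\ge0}J_kz^k$.

*Step 3: reduction to inner products.* Let $G$ be an independent $n\times q\ell$ standard Gaussian matrix, and let $Z=[\,B_0\ \ C_0^T\ \ G\,]$. We claim that the exact law of the transcript can be generated by a procedure that, at the $t$-th query, is told only

$$Z^T\varphi(U_0)Z,\qquad\varphi\in\mathcal L_t. \tag{3.6}$$

Let $\pi_t$ be the product of the factors $1-z_jw$ for nodes of queries to $A$, and $w-z_j$ for nodes of queries to $A^T$. Say that a vector has *level* $t$ if it is a real combination of columns of matrices $f(U_0)Z$, where $f=P/\pi_t$ and $P$ is a real polynomial of degree at most $d$.

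Since $\pi_t(w)\pi_t(1/w)=\omega_t(w)\omega_t(1/w)$, the data (3.6) give all inner products between vectors of level $t$. The real and imaginary parts of the $t$-th query operator, formed with $U_0$, map level $t-1$ into level $t$.

Now reveal $Q$ gradually. Given its restriction to an adaptively chosen subspace $\mathcal X$, it is uniformly distributed among the orthogonal extensions of that restriction. We may therefore enlarge $\mathcal X$ by either of two moves.

- Given $x\notin\mathcal X$, adjoin $x$. Map its normalized component in $\mathcal X^\perp$ to a uniformly random unit vector in $(Q\mathcal X)^\perp$.
- Given $v\notin Q\mathcal X$, adjoin the next unused column of $G$. Its normalized component in $\mathcal X^\perp$ is uniformly distributed. Map this to the normalized component of $v$ in $(Q\mathcal X)^\perp$.

The first move, applied to the columns of $B_0$ and $C_0^T$, produces $B$ and $C$. At the $t$-th query, apply the second move to the columns of $V$. The columns of $Q^TV$ then have level $t-1$. Apply the query operator to them, and apply the first move to the real and imaginary parts of the result. This yields the answer.

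Only inner products of vectors of level $t$ were used, which proves the claim. If the procedure is handed inconsistent data, we let it return zeros.

*Step 4: removing the realization.* The algorithm and this procedure together form an adaptive observer of (3.6). The first two blocks in (3.5) do not depend on $H$. We modify the remaining blocks in four stages, each costing at most $\delta/4$ in total variation.

(a) Let $G_i\in\mathbb R^{K\times q\ell}$ be the part of $G$ in the $i$-th copy of $\mathbb R^K$. The block $G^T\varphi(U_0)G$ is a linear function of the Wishart matrix

$$W=\sum_i\operatorname{vec}(G_i)\operatorname{vec}(G_i)^T,$$

which has size $k_1=Kq\ell$. Write $W=W'+W''$, where $W'$ comes from the first $m+p$ copies. The other blocks of (3.6) are independent of $W''$, and $\mathbb E\operatorname{tr}W'=(m+p)k_1$. By Lemma A.2, we may replace $W$ by $W''$ if

$$\nu\ge k_1+3+2(m+p)^2k_1^2/\delta^2 .$$

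(b) For a column $g$ of $G$, the mixed blocks are $(e^T\varphi(S)\otimes I)\Pi_Bg$ and $(e^T\varphi(S)\otimes I)\Pi_Cg$. Given $\xi$, the vector $(\Pi_Bg,\Pi_Cg)$ is Gaussian with covariance

$$\begin{bmatrix}I&\Gamma^T\\ \Gamma&I\end{bmatrix}.$$

Over all columns, at most $5q^2\ell(m+p)$ independent linear functionals are observed. By Lemma A.1 with $\chi=4/\Lambda$, we may replace these vectors by independent standard Gaussian vectors.

(c) Now $H$ and $\xi$ enter only through $\sum_k\varphi_kJ_k$. We use $J_k=\tilde F_k+\tau\xi_k$ also off the event $\mathcal E$.

(d) The observations in this last block are

$$\sum_{k\in\mathbb Z}\varphi_k\tilde F_k+\tau\sum_{|k|\le2q}\varphi^\flat_k\xi_k,\qquad \varphi^\flat_k=\sum_{j\in\mathbb Z}\varphi_{k+jK}.$$

Let $\epsilon_0$ be the bound on $\sum_{|k|>K_0}|\varphi_k|/\|T\|$ given by (3.3). If $\epsilon_0\le16^{-q}/2$, then (3.3) gives $\|\varphi^\flat\|\ge16^{-q}\|T\|/2$. So $\varphi\mapsto\varphi^\flat$ is injective on $\mathcal L_q$, and

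$$\Big\|\sum_k\varphi_k(\tilde F_k-F_k)\Big\|\le2\epsilon_0\|T\|\le4\cdot16^q\epsilon_0\|\varphi^\flat\|.$$

Along every history, replacing $\tilde F$ by $F$ therefore has the same effect as translating $\xi$ by a vector of norm at most $\chi=4\cdot16^q\epsilon_0\sqrt{mp}/\tau$. By Lemma A.1 the replacement costs at most $20qmp\chi$.

Since $\epsilon_0$ decays like $\theta^{K_0/2}$, all requirements on $K_0$ are met by a value polynomial in $q$, $1/(1-\theta)$ and $\log(mp/(\delta\eta))$. We fix $K_0$ and then $\nu$, and put $n=K(m+p+\nu)$.

After these modifications, $H$ enters only through (3.2). The modified experiment is thus a simulator. ∎

The proof gives the following procedure.

> **Algorithm 1: Data-driven simulation of an intrusive method**
>
> 1. Draw $\xi$, the Wishart matrix $W''$, and the standard Gaussian vectors of stage (b).
> 2. At each query, sample $H$ at its shift and evaluate (3.2) on a basis of $\mathcal L_t$. For $t=0$, use $M_0$.
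> 3. Assemble the modified matrices (3.6), and produce $B$, $C$ and the answers by the moves of Step 3.
> 4. Return the output of the intrusive method.

Guarantees that depend continuously on the transfer function now carry over. We record the case of BT, with a tolerance $\varepsilon>0$:

$$\|H-H_r\|_\infty\le2\sum_{k>r}\sigma_k+\varepsilon\|B\|\,\|C\|. \tag{3.7}$$

**Corollary 3.3.** *Let $\mathbb K$ lie in the open left half-plane. Suppose an algorithm makes $q$ queries of width $\ell$, with shifts in the closed right half-plane or at $\infty$. Suppose that, on every real system whose state matrix is normal with spectrum in $\mathbb K$, it returns a stable model of order at most $r$ satisfying (3.7) with probability at least $p_0$.*

*Then a nonintrusive algorithm with $q$ samples does the same for every $H\in\mathcal H$, with probability at least $p_0-\delta$ and with the last term of (3.7) replaced by $2\Lambda\varepsilon$.*

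*Proof.* Choose $\theta$ so that the circle $|s-\gamma|=\rho/\theta$ lies in the open left half-plane. Cauchy's formula on this circle writes $H_\Sigma-H$ as an integral of stable systems with a single pole. Hence $\|H_\Sigma-H\|_\infty+2\|H_\Sigma-H\|_*=O(\eta)$. Choose $\eta$ to make this at most $\Lambda\varepsilon$, and apply Theorem 3.2. ∎

**Remark 3.4.** Some growth of $\Lambda$ is unavoidable. For a SISO system, apply one product to $B$ and to Gaussian vectors $g_1,\dots,g_{\ell-1}$. The average of $(CUg_i)(g_i^TUB)$ has mean $CU^2B$ and variance at most $2\Lambda^2/(\ell-1)$. The functions $F=\pm z^2$ have the same $M_0$ and $M_1$. So for small $\delta$ and $\eta$, Theorem 3.2 requires $\Lambda$ to be at least of order $\sqrt\ell$.

### 3.3 Connections to earlier data-driven methods

Identity (2.2) underlies the Loewner framework [13], realization-independent IRKA [3], QuadBT [9] and nonintrusive ADI [22]. In those cases the intrusive method applies resolvents only to $B$ and $C^T$, and pairs left vectors only with right vectors. Its output can then be reproduced on every realization.

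This is no longer so for a method that computes a residual norm or uses a random right-hand side. Theorems 3.1 and 3.2 cover such methods as well, in exchange for choosing the realization. The simulators serve to compare the two kinds of access, and we do not propose them for practical computation.

### 3.4 Comparison with lower bounds for matrix-vector products

Choosing coordinates in response to a deterministic algorithm is a classical device in proofs that Krylov information is optimal [7, 15]. For randomized algorithms, Chewi et al. [6] reduced adaptive products with a rotationally invariant matrix to block Krylov data; see also [2]. Step 3 adapts their argument to rational Krylov spaces with adaptively chosen poles. The role of the transpose in such access models is studied in [12].

These reductions leave the algorithm with a full Gram matrix, which depends on the realization. The new part of our argument, in Steps 2 and 4, removes everything from that matrix except the samples. The pair $\Pi_B,\Pi_C$ is a finite periodic version of the Sz.-Nagy–Foias model [19].

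## 4 The Cost of Balancing

In this section systems are SISO. Let $\mathbb K$ be the disc with diameter $[-\kappa,-1]$, where $\kappa\ge9$. Put

$$L=\sqrt\kappa,\qquad R=\frac{L+1}{L-1},\qquad \zeta=\frac{s-L}{s+L}.$$

The right half-plane corresponds to $|\zeta|<1$, the exterior of $\mathbb K$ to $|\zeta|<R$, and $s=\infty$ to $\zeta=1$.

We consider all real systems, of any order, with $\|A-\gamma I\|\le\rho$. They satisfy $A+A^T\preceq-2I$ and $\|A\|\le\kappa$. Let $q^*(r,\varepsilon)$ be the least number of queries with which an intrusive algorithm attains (3.7), with probability at least $2/3$, on each of them. The queries have width $\ell$ and shifts in the closed right half-plane or at $\infty$. The output must be stable and of order at most $r$.

**Theorem 4.1.** *Let $0<\varepsilon<1$.*

*(a) Let $N=2q+1$. For every $r$, the samples at the $q$ nodes $iL\cot(\pi k/N)$, $1\le k\le q$, suffice to attain (3.7) whenever $6\kappa NR^{-N}\le\varepsilon$. In particular, $q^*(r,\varepsilon)=O(\sqrt\kappa\log(\kappa/\varepsilon))$.*

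*(b) If $\kappa$ and $\ell$ are fixed and $r\ge\log(1/\varepsilon)/\log R$, then*

$$q^*(r,\varepsilon)=(1+o(1))\,\frac{\log(1/\varepsilon)}{2\log R}\qquad(\varepsilon\to0).$$

*(c) There are absolute constants $c,\kappa_0>0$ such that $q^*(r,\varepsilon)\ge c\sqrt\kappa$ whenever $\kappa\ge\kappa_0$, $r\ge4\log_2\kappa+2$ and $\varepsilon\le\kappa^{-5}/\ell$.*

The nodes in (a) are those of the Boyd/Clenshaw–Curtis rule [5] used in [9]. We process them by interpolation followed by BT, following Gu, Khargonekar and Lee [10]. The optimality statement thus concerns the data of QuadBT; we claim no error bound for the QuadBT model itself.

Part (c) rests on the following lemma, proved in Appendix B.

**Lemma 4.2.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $j=\lceil2\log_2\kappa\rceil$. There are random real, strictly proper rational functions $H_{\rm bg}$ and $H_{\rm res}$, with poles inside $\mathbb K$, such that:*

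1. *$H_{\rm res}$ has degree at most $2j$, satisfies $\frac13\le\|H_{\rm res}\|_\infty\le4$, and is bounded by $12\kappa^2$ outside $\mathbb K$;*
2. *with probability at least $0.99$, both $\|H_{\rm bg}\|_*\le0.01$ and $|H_{\rm bg}|\le0.01$ outside $\mathbb K$;*
3. *if a nonintrusive algorithm takes at most $c\sqrt\kappa$ samples, in the closed right half-plane or at $\infty$, its outputs on $H_{\rm bg}$ and on $H_{\rm bg}+H_{\rm res}$ are within $0.05$ in total variation.*

*Proof of Theorem 4.1.* (a) Assume $\|B\|\,\|C\|=1$. With $A_d=(A-LI)^{-1}(A+LI)$ we have

$$H=(1-\zeta)\,C(I-\zeta A_d)^{-1}(LI-A)^{-1}B=\sum_{k\ge0}f_k\zeta^k. \tag{4.1}$$

Von Neumann's inequality gives $\|A_d\|\le1/R$ and $\|(LI-A)^{-1}\|\le1/(L+1)$. Hence $|f_k|\le R^{-k}(1+R)/(L+1)\le R^{-k}$.

The nodes, their conjugates and $\infty$ correspond to the $N$-th roots of unity. The polynomial interpolant $\hat H$ in the variable $\zeta$ is real, stable and strictly proper, and

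$$H-\hat H=\sum_{k\ge N}f_k\,(\zeta^k-\zeta^{k\bmod N}).$$

Since $\|\zeta^k\|_\infty=1$ and $\|\zeta^k\|_*=k$,

$$\|H-\hat H\|_\infty+2\|H-\hat H\|_*\le6\sum_{k\ge N}kR^{-k}\le6\kappa NR^{-N}.$$

Apply BT to $\hat H$ and use (2.1). The last assertion follows from $\log R\ge2/L$.

For the lower bounds we use the following consequence of the maximum principle. If a real, strictly proper $f$ is bounded by $b$ outside $\mathbb K$, then $f/(\rho b)\in\mathcal H$.

(b) The upper bound follows from (a). Suppose that $q$ queries suffice, and put $D=2q+2$. If $D>r$, the lower bound holds already, so assume $D\le r$.

Let $f=\sum_{k=1}^Dx_k(\zeta^k-1)$, with $x$ standard Gaussian. Its Hankel singular values beyond the $r$-th vanish. With probability at least $0.9$, it is bounded by $b=20DR^D$ outside $\mathbb K$.

Apply Corollary 3.3 with $\delta=0.1$. It gives a nonintrusive algorithm that approximates $f$ within $2\rho b\Lambda\varepsilon$ with probability greater than $0.46$. The Taylor coefficients of its output estimate $x$ to the same accuracy in the Euclidean norm.

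That algorithm observes at most $2q+1<D$ real linear functionals of $x$. Given its observations, some component of $x$ is still standard normal. So it estimates $x$ within $\frac12$ with probability less than $0.39$.

Consequently $4\rho b\Lambda\varepsilon\ge1$, that is, $1/\varepsilon=O(\kappa\ell q^3R^{2q+2})$. This gives the lower bound.

(c) Suppose that $q\le c\sqrt\kappa$ queries suffice. Apply Corollary 3.3, with $\delta=0.01$ and $b=13\kappa^2$, to $H_{\rm bg}$ and to $H_{\rm bg}+H_{\rm res}$.

Since $r\ge2j$, in both cases the Hankel singular values beyond the $r$-th sum to at most $\|H_{\rm bg}\|_*$. Moreover, $\rho b\Lambda\varepsilon=O(1/\kappa)$. For large $\kappa$, the resulting nonintrusive algorithm therefore has error at most $0.03$ with probability at least $2/3-0.02$.

When it succeeds, its output has norm at most $0.04$ in the first case and at least $0.29$ in the second. The two output laws are then more than $0.29$ apart in total variation, which contradicts Lemma 4.2. ∎

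## 5 Refinements and Extensions

### 5.1 Symmetric state matrices

An algorithm designed only for symmetric $A$ is not covered by Corollary 3.3. It can still be simulated, at two samples per query, on transfer functions that have a cut along an interval.

Write $s=\gamma+\frac\rho2(z+1/z)$ with $|z|<1$, and put $\Delta(s)=\frac\rho2(1/z-z)=\sqrt{(s-\gamma)^2-\rho^2}$.

**Proposition 5.1.** *Let $H$ be real and analytic off $[\gamma-\rho,\gamma+\rho]$, with $\|H\|\le1/|\Delta|$. For shifts with $|z|\le\theta$, the conclusions of Theorem 3.2 hold with these changes: $A$ is symmetric with spectrum in that interval, $\|B\|\,\|C\|=4\Lambda$, the transfer function error is at most $\eta/|\Delta|$, and the simulator takes two samples at each shift.*

*Proof.* Use the construction of Theorem 3.2 for $F=\Delta H$ and $2q$ queries, and set $A=\gamma I+\frac\rho2(U+U^T)$. Then

$$\Delta(s)(sI-A)^{-1}=I+zU(I-zU)^{-1}+z(U-zI)^{-1}=\sum_{k\in\mathbb Z}z^{|k|}U^k .$$

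So one query to $A$ is answered by two queries at the node $z$. The transfer function estimate follows from (3.4). ∎

The second sample is needed when $\ell\ge m+p$. For symmetric $A$, one solve with $V=[\,B\ \ C^T]$ yields both $H(s)$ and $H'(s)$.

### 5.2 Balanced realizations

The simulation cannot be extended to every class of realizations. State access becomes useful when the coordinates are known to be balanced. We return to the notation of §4.

**Proposition 5.2.** *Let $\kappa$ be large. Consider stable real SISO systems in balanced form, with $\|H\|_*\le1$ and $|H|\le\kappa^3$ outside $\mathbb K$. The task is to determine $H$ on the imaginary axis within $\varepsilon=10^{-3}/\log_2\kappa$, using shifts in the closed right half-plane or at $\infty$.*

*A deterministic intrusive algorithm does this with $O(\kappa^{1/4}\log^6\kappa)$ queries of width one. Every nonintrusive algorithm that succeeds with probability $2/3$ needs at least $c\sqrt\kappa$ samples.*

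*Proof.* For the lower bound, divide the two functions in Lemma 4.2(3) by $9j$. Since $\|H_{\rm res}\|_*\le8j$, they lie in the class with probability at least $0.99$, and accuracy $\varepsilon$ would distinguish them.

For the upper bound, regard $H$ as a function of $\zeta$. It is bounded by 2 on the unit disc. The three-circles theorem and Cauchy's estimate give $|dH/d\zeta|=O(\sqrt\kappa\log\kappa)$ there. It therefore suffices to approximate $H$ within $\varepsilon/2$ on $|\zeta|=1-h$, where $h=\kappa^{-1/2}\log^{-3}\kappa$.

Adding the two Lyapunov equations of a balanced system shows that $A+A^T\preceq0$, so $\|A_d\|\le1$. Put $u=\sqrt{2L}(LI-A)^{-1}B$ and $v^T=\sqrt{2L}\,C(LI-A)^{-1}$. By (4.1),

$$H=H|_{s=L}-\zeta\,v^T(I-\zeta A_d)^{-1}u .$$

The Cayley transform preserves the Gramians, so $\sum_i\|A_d^iu\|^2\le1$, and similarly for $v$. Take $k=\lceil h^{-1/2}\rceil$. Since $A_d$ is a contraction, the vectors $u'=A_d^ku$ and $v'=(A_d^T)^kv$ have squared norms at most $1/k$. They cost $O(k)$ queries, which also give the first $2k$ coefficients $v^TA_d^iu$. It remains to approximate

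$$g(\zeta)=v'^T(I-\zeta A_d)^{-1}u'.$$

By the unitary dilation theorem [19], $g(\zeta)=\int(1-\zeta\bar w)^{-1}d\mu(w)$ for a measure on the unit circle with $|\mu|\le\mu_0$. Here $\mu_0$ is the average of the spectral measures of $u'$ and $v'$, so its mass is at most $1/k$. Its Poisson integral $\mathcal P(\zeta)$ is the average of

$$2\operatorname{Re}x^T(I-\zeta A_d)^{-1}x-\|x\|^2$$

over $x=u',v'$. Each value of $\mathcal P$ costs two queries.

For an arc $I$ with midpoint $w_I$, put $\beta(I)=|I|\,\mathcal P((1-|I|)w_I)$. The formula for the Poisson kernel gives $\mu_0(3I)=O(\beta(I))$. By Harnack's inequality, $\sum_I\beta(I)=O(1/k)$ over any partition into equal arcs.

Start from 16 equal arcs, and bisect an arc whenever $|I|>h$ and $\beta(I)>\varepsilon^2h$. This produces $O(\log(1/h)/(k\varepsilon^2h))$ arcs.

Consider $t\mapsto g((1-h)e^{it})$ on a final arc $I$. If $|I|\le h$, it is analytic and $O(1/h)$ in the complex $|I|/2$-neighborhood of $I$. Otherwise the same holds after removing the contribution of $\mu$ on $3I$, which is $O(\varepsilon^2)$ for real $t$.

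Chebyshev interpolation at $O(\log\kappa)$ points of $I$ thus has error $O(\varepsilon^2\log\log\kappa)$, which is below $\varepsilon/2$. The total number of queries is $O(h^{-1/2}\log^4\kappa)$. ∎

## 6 Conclusion

The nonintrusive reformulation of BT in [9] is an instance of a general principle. For guarantees that hold over all realizations, a shifted solve can be replaced by one transfer function sample. With shifts away from a disc containing the poles, this remains true, up to small errors and a polynomial scaling factor, for randomized methods and normal state matrices. On the class of §4, fixed quadrature nodes are therefore optimal or nearly optimal among all matrix-free methods.

Our results do not cover algorithms that exploit the entries of $A$, or guarantees that rely on favorable coordinates. Proposition 5.2 shows that such coordinates can give a nearly quadratic saving. We do not know whether a larger saving is possible for balanced realizations.

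## Appendix A: Two Gaussian estimates

In applications of the first lemma, we condition on all other randomness.

**Lemma A.1.** *Let $x$ and $x'$ be centered Gaussian vectors with covariances $I$ and $\Xi$, where $\|\Xi-I\|\le\chi$. An observer makes at most $D$ observations. These are $y_i=l_i^Tx+a_i$ in one experiment and $y_i=l_i^Tx'+a_i'$ in the other. Here $l_i$, $a_i$, $a_i'$ and the decision to stop are Borel functions of $y_1,\dots,y_{i-1}$.*

*Suppose that, along every history, the $l_i$ are linearly independent and some vector $u$ with $\|u\|\le\chi$ satisfies $a_i'-a_i=l_i^Tu$ for all $i$. Then the two laws of $y$ are within $4\chi D$ in total variation.*

*Proof.* We may assume $\chi\le\frac14$. By appending independent standard normal observations, we may assume there are exactly $D$.

Subtracting the $a_i$ and applying Gram–Schmidt is an invertible, causal change of the observations. So we may also assume that the $l_i$ are orthonormal, $a=0$ and $\|a'\|\le\chi$. In the first experiment, $y$ then has the standard normal density $\varrho$.

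In the second, the conditional law of each observation is the same as if the realized functionals had been fixed in advance. Multiplying conditional densities shows that $\varrho'(y)$ is the value at $y$ of a Gaussian density with mean $a'(y)$ and covariance within $\chi$ of $I$. Therefore

$$\log\frac{\varrho(y)}{\varrho'(y)}\le\frac{D\chi}2+\frac{(\|y\|+\chi)^2}{2(1-\chi)}-\frac{\|y\|^2}2\le\chi\Big(\frac D2+\|y\|^2+2\|y\|+\frac12\Big).$$

The total variation distance is $\mathbb E_\varrho(1-\varrho'/\varrho)_+\le\mathbb E_\varrho(\log(\varrho/\varrho'))_+\le4\chi D$. ∎

**Lemma A.2.** *Let $X$ be a standard $k\times k$ Wishart matrix with $\nu>k+3$ degrees of freedom, and let $Y\succeq0$ be fixed. The total variation distance between $X$ and $X+Y$ is at most $\frac14\operatorname{tr}(Y)\sqrt{2/(\nu-k-3)}$.*

*Proof.* The density $\varrho$ is proportional to $(\det X)^{(\nu-k-1)/2}e^{-\operatorname{tr}X/2}$ on the positive cone, and its extension by zero is $C^1$. The distance is at most

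$$\frac12\int|\partial_Y\varrho|=\frac14\,\mathbb E\,\big|\operatorname{tr}\big(Y((\nu-k-1)X^{-1}-I)\big)\big|.$$

For a unit vector $w$, the variable $1/(w^TX^{-1}w)$ is chi-squared with $\nu-k+1$ degrees of freedom [8]. Hence $(\nu-k-1)w^TX^{-1}w$ has mean 1 and variance $2/(\nu-k-3)$. Now diagonalize $Y$. ∎

## Appendix B: Proof of Lemma 4.2

Put $a=R^{-3}$ and $u=a\zeta$. Let $\lambda=ae^{i\alpha}$, with $\alpha$ uniform on $[\pi/4,3\pi/4]$. Let the $x_k$ be independent standard normal variables, and let $\tau=\kappa^{-5/4}$. For an integer $K$ chosen below, define

$$N_\lambda=\Big(\frac{1-a^2}{1-\bar\lambda u}\Big)^j,\qquad H_{\rm res}=(1-\zeta)(N_\lambda+N_{\bar\lambda}),\qquad H_{\rm bg}=(1-\zeta)\,\tau\sum_{k=0}^Kx_k\Big(\frac\zeta{R^2}\Big)^k.$$

*Assertion 1.* We have $|N_\lambda|\le1$ for $|\zeta|\le1$, and $|N_\lambda|\le2^j\le2\kappa^2$ for $|\zeta|\le R$. At $\zeta=e^{i\alpha}$, and for large $\kappa$,

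$$N_\lambda=1,\qquad |N_{\bar\lambda}|\le(1-a^2)^j\le\tfrac12,\qquad |1-\zeta|\ge0.76 .$$

These estimates give the assertion.

*Assertion 2.* Uniformly in $K$, the expected supremum of $|H_{\rm bg}|$ on $|\zeta|\le R$ is $O(\tau\sqrt\kappa)$, and

$$\mathbb E\|H_{\rm bg}\|_*\le\tau\sum_k(2k+1)R^{-2k}=O(\tau\kappa).$$

Both tend to zero, so Markov's inequality applies.

*Assertion 3.* Together with $M_0$, a sequence of $q$ samples gives Hermite data for $H/(1-\zeta)$. The nodes form a conjugation-symmetric multiset of $d\le2q+1$ points in $|\zeta|\le1$.

Let $\Theta(u)$ be the Blaschke product that vanishes at these nodes, and let

$$\mathsf k(u,\lambda)=\frac{1-\overline{\Theta(\lambda)}\,\Theta(u)}{1-\bar\lambda u}.$$

This is the reproducing kernel of the $d$-dimensional model space of $\Theta$ in the Hardy space [4]. Hence $\mathsf k(\lambda,\lambda)$ increases as nodes are added, and its mean over $\alpha$ is at most $4d\le12q$.

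For fixed $\lambda$, stop the algorithm just before $\mathsf k(\lambda,\lambda)$ would exceed $L/144$. On input $H_{\rm bg}$, the unstopped run is independent of $\lambda$. So stopping occurs with probability at most $1728q/L$, which is at most $0.01$ if $c$ is small.

Along any stopped history, the function

$$\tilde N=N_\lambda\big(1-\overline{\Theta(\lambda)}\,\Theta\big)^j=\big((1-a^2)\,\mathsf k(u,\lambda)\big)^j$$

has the same Hermite data as $N_\lambda$. On $|\zeta|=R^2$ we have $\mathsf k(u,u)\le1/(1-R^{-2})$. Also $1-a^2\le3(1-R^{-2})$ and $1-R^{-2}\le4/L$. By the Cauchy–Schwarz inequality, on this circle

$$|\tilde N|^{2/j}\le(1-a^2)^2\,\mathsf k(u,u)\,\mathsf k(\lambda,\lambda)\le\frac{36}L\,\mathsf k(\lambda,\lambda)\le\frac14 .$$

The coefficients of $\tilde N$ in powers of $\zeta/R^2$ therefore have Euclidean norm at most $2^{-j}$.

Truncate this series at degree $K$, and add the Hermite interpolation polynomial of the remainder. The remainder tends to zero on $|\zeta|=R$ as $K\to\infty$. By Hermite's integral formula, so does this polynomial, uniformly in the nodes.

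For large $K\ge2q$, we thus obtain a polynomial of degree at most $K$ with the data of $N_\lambda$ and coefficient norm at most $\frac32\,2^{-j}$. Adding its conjugate gives a real polynomial with the data of $N_\lambda+N_{\bar\lambda}$.

Along every stopped history, adding $H_{\rm res}$ therefore has the same effect as translating $x$ by a vector of norm at most $3\cdot2^{-j}/\tau\le3\kappa^{-3/4}$. By Lemma A.1, the two stopped experiments are within $12(2q+1)\kappa^{-3/4}=O(\kappa^{-1/4})$ in total variation. Adding the stopping probability proves the assertion for large $\kappa$. ∎
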